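# LIMITS OF FINITE SAMPLE $L^\infty$ ESTIMATION WITH A BOUNDED MIXING MATRIX IN NON-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples are needed to estimate the $p$ parameters of a linear model to $L^\infty$ accuracy $r$ with outage probability $\varepsilon\le 1/10$. The mixing matrix is fixed, its entries are bounded by $\alpha$, and the eigenvalues of its Gram matrix are at least $\mu N$. The noise is independent and centered, with variance at most $\sigma^2$ and sub-Gaussian parameter $R\ge\sigma$. For $\mu\le\alpha^2/4$, and among sample sizes $N\ge d=\alpha^2p/\mu$, the minimax number of samples is, up to absolute constants,

$$d+\frac{d\,\log(2p/\varepsilon)}{\log(1+\alpha^2pr^2/\sigma^2)+\alpha^2pr^2/R^2}.$$

Least squares can be far from this limit. For every i.i.d. symmetric noise law we bound its worst-case tail from both sides. The bounds match up to constants when $\alpha^2/\mu\ge4$ is fixed and $N\gtrsim p\log(p/\varepsilon)$. For i.i.d. bounded isotropic rows, the term responsible for the loss shrinks by a factor $p/N$. This factor is sharp when $\alpha>1$ and $p$ is a power of four.

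***Index Terms*—** Estimation; least squares; impulsive noise; minimax lower bounds; box confidence; Kadison–Singer problem

## 1. INTRODUCTION

Noise in communications and signal processing is often impulsive. A common model is a Gaussian mixture with a rare, strong component. Such noise is sub-Gaussian, but its sub-Gaussian parameter $R$ can be much larger than its standard deviation $\sigma$. It therefore matters which of the two governs the size of a confidence box.

Krikheli and Leshem [1, 2] studied box confidence bounds for least squares with a well conditioned mixing matrix of bounded entries, and asked in [1] for tighter bounds. Their bounds depend on $R$. So does the standard Chernoff bound, which requires $N\ge 2R^2\log(2p/\varepsilon)/(\mu r^2)$; see [3, Theorem 3] for a recent version. In Gaussian noise least squares is minimax; see [4] for quantile versions of this fact.

For a single mean, $R$ can be replaced by $\sigma$ as long as $\log(1/\varepsilon)\lesssim N$ [5]. One estimator that does so is the median of means of Nemirovsky and Yudin. Hsu and Sabato [6] extended that method to regression with i.i.d. rows and Euclidean-type errors, and [7] is a recent study of such errors in heavy-tailed noise. For a fixed matrix, Huber [8] showed that asymptotic normality of all least squares contrasts is governed by the largest leverage. To our knowledge, neither the best possible box in the model of [1] nor the worst-case least squares box for a given noise law was known.

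We determine the first up to absolute constants, for $\mu\le\alpha^2/4$ and $N\ge\alpha^2p/\mu$. In particular, for fixed $\alpha^2/\mu\ge4$, the parameter $R$ can be replaced by $\sigma$ once $N$ is of order $p\log(p/\varepsilon)$, and in general no estimator can do this earlier. Above this sample size we also determine the second, up to constants, for i.i.d. symmetric noise. Both lower bounds come from a nearly orthogonal matrix with bounded entries whose inverse has an exceptionally large entry in every column.

Several tools are borrowed. Our estimator splits the rows using the theorem of Marcus, Spielman and Srivastava [9], iterated as in [10]. Our matrix uses the Rudin–Shapiro signs [11]. Hiding a shift behind a shared atom is an idea from [5], and the truncation argument in Lemma 3.5 follows the method of [12]. The effect that we exploit for random matrices is known as inversion bias [13]. A related power $3/2$ appears in a sufficient condition for sparse recovery in [14].

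Section 2 sets up the model. Section 3 states and proves the results for fixed matrices, and Section 4 treats random matrices. Section 5 works out a Gaussian mixture example, and Section 6 concludes.

## 2. PROBLEM FORMULATION

We observe

$$X=A\theta_0+V, \tag{1}$$

where $A\in\mathbb R^{N\times p}$ is known and has rows $a_n^T$, $\theta_0\in\mathbb R^p$ is unknown, and $V=(v_1,\dots,v_N)^T$. The least squares estimator $\hat\theta$ satisfies

$$\hat\theta-\theta_0=A^+V,\qquad A^+=(A^TA)^{-1}A^T. \tag{2}$$

Each result will specify which of the following assumptions it uses.

**A1:** The $v_n$ are independent, $Ev_n=0$ and $Ev_n^2\le\sigma^2$.

**A2:** $Ee^{sv_n}\le e^{s^2R^2/2}$ for all real $s$, where $R\ge\sigma>0$. We allow $R=\infty$, which imposes no condition.

**A3:** $|a_{ni}|\le\alpha$ for all $n,i$.

**A4:** $\lambda_{\min}(A^TA)\ge\mu N$, where $\mu>0$.

**A5:** The $v_n$ are i.i.d. and symmetric.

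Assumptions A1–A4 are the model of [1], with the variance recorded separately. Together A3 and A4 force $\mu\le\alpha^2$.

**Definition 2.1.** We use the following notation.

1. $d=\alpha^2p/\mu$ and $\ell=\log(2p/\varepsilon)$.
2. $\Psi(z)=\log(1+z/\sigma^2)+z/R^2$. This function is increasing and concave, with $\Psi(0)=0$.
3. Under A5, $T_m(t)=P(|v_1+\dots+v_m|>t)$.
4. $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is the $i$th coordinate vector.

We use three standard facts. The first two are in [15, Proposition 2.3 and Theorem 4.4], and the third is the second moment inequality.

**F1 (Lévy).** Let $Y_j$ be independent symmetric vectors with sum $Y$. Then $P(\max_j\|Y_j\|_\infty>t)$ and $P(\max_j\|Y_1+\dots+Y_j\|_\infty>t)$ are both at most $2P(\|Y\|_\infty>t)$.

**F2 (Contraction).** Under A5, let $x_n$ be fixed vectors and let $\lambda_n\in[-1,1]$, possibly depending on $|v_n|$. Then $P(\|\sum\lambda_nv_nx_n\|_\infty>t)\le2P(\|\sum v_nx_n\|_\infty>t)$.

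**F3.** If the probabilities of pairwise independent events sum to $s$, their union has probability at least $\frac12\min\{1,s\}$.

## 3. MAIN RESULT

The main theorem concerns arbitrary estimators.

**Theorem 3.1. (Main theorem)** *There are absolute constants $C,c>0$ with the following property. Let $r>0$, $0<\varepsilon\le1/10$ and*

$$N_0(r,\varepsilon)=\frac{d\,\ell}{\Psi(\alpha^2pr^2)}. \tag{3}$$

*(a) Let $N\ge C\max\{d,N_0\}$ and let $A$ satisfy A3–A4. There is an estimator $\tilde\theta$, constructed from $A$, $d$ and $\varepsilon$ alone, such that for every $\theta_0$ and all noise satisfying A1–A2,*

$$P(\|\tilde\theta-\theta_0\|_\infty>r)<\varepsilon .$$

*(b) Let $\mu\le\alpha^2/4$ and $d\le N\le cN_0$. There are a matrix and a noise law satisfying A1–A5 such that every estimator $\tilde\theta$, even one that knows the noise law, has*

$$\sup_{\theta_0}P(\|\tilde\theta-\theta_0\|_\infty>r)>\varepsilon .$$

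The second theorem concerns least squares. It applies to each noise law separately and needs no moments.

**Theorem 3.2. (Least squares)** *Assume A5 and $N\ge d$. Put $m=\lceil N/d\rceil$ and $\omega=\alpha\sqrt p/(\mu N)$. For every matrix satisfying A3–A4 and every $t>0$,*

$$P(\|\hat\theta-\theta_0\|_\infty>20\,\omega t)\le 22\,d\,T_m(t)+2pe^{-m}. \tag{4}$$

*If $\mu\le\alpha^2/4$, there is a matrix satisfying A3–A4, the same for all noise laws and all $t>0$, for which*

$$P(\|\hat\theta-\theta_0\|_\infty>\omega t/720)\ge\tfrac18\min\{1,\,p\,T_m(t)\}. \tag{5}$$

### 3.1. Discussion

Up to a factor of two,

$$N_0\asymp\min\Big\{\frac{R^2\ell}{\mu r^2},\ \frac{d\,\ell}{\log(1+\alpha^2pr^2/\sigma^2)}\Big\}.$$

The first term is the Chernoff bound for least squares. The second term is the full improvement that a small variance allows. Since $\log(1+y)\ge y/(1+y)$,

$$N_0\le d\,\ell+\frac{\sigma^2\ell}{\mu r^2}. \tag{6}$$

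Hence a radius of order $\sigma\sqrt{\ell/(\mu N)}$ is achievable for every $R$ once $N\ge Cd\ell$. Below that size, for $R=\infty$ and $\mu\le\alpha^2/4$, the best radius is $\sigma(2p/\varepsilon)^{\Theta(d/N)}/(\alpha\sqrt p)$ in the range $Cd\le N\le cd\ell/2$.

For $N\ge d\log(4p/\varepsilon)$, Theorem 3.2 says that the radius $20\omega t$ is valid if $T_m(t)\le\varepsilon/(44d)$. It also says that the radius $\omega t/720$ is invalid if $T_m(t)>8\varepsilon/p$. So for fixed $\alpha^2/\mu\ge4$, the worst matrix behaves like one that measures each parameter separately, $m$ times, with gain $\alpha\sqrt p$. Such a matrix would violate A3 by a factor $\sqrt p$.

Two statements in [1] are affected. First, the fixed matrix rate $r^{-2}\sqrt{\log(1/\varepsilon)}$ stated there cannot hold, as Gaussian noise already shows. Second, inequality (19) of [1] uses the spectral norm of $(A^TA)^{-1}$ as a coordinatewise bound. Lemma 3.4 shows that this can fail by a factor of order $\sqrt p$.

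### 3.2. Auxiliary results

The first lemma divides the rows into groups that each carry a proportional share of the information. A random division, analyzed by the matrix Chernoff bound, would cost an extra factor $\log p$.

**Lemma 3.3.** *Assume A3–A4, and let $K\ge1$ be a power of two with $K\le2^{-10}N/d$. The rows of $A$ can be partitioned into submatrices $A_1,\dots,A_K$ with $A_j^TA_j\succeq A^TA/(2K)$ for all $j$.*

*Proof.* We use [9, Corollary 1.5]. If $\sum y_ny_n^T=I$ and $\|y_n\|^2\le h$, the indices can be split in two so that each partial sum has norm at most $(2^{-1/2}+\sqrt h)^2$. The two sums add up to $I$. For $h\le1/4$, each is therefore at least $\frac12(1-4\sqrt h)I$.

For $2^j\le K$ put $\gamma_j=1-4\sum_{i=1}^j\sqrt{2^id/N}$. Then $\gamma_j\ge1-14\sqrt{Kd/N}>1/2$. We show by induction that there is a partition into $2^j$ groups, each with Gram matrix $\Sigma\succeq\gamma_j2^{-j}A^TA$.

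This is trivial for $j=0$. Within a group at level $j$, the vectors $y_n=\Sigma^{-1/2}a_n$ satisfy $\sum y_ny_n^T=I$ and

$$\|y_n\|^2\le2^{j+1}a_n^T(A^TA)^{-1}a_n\le2^{j+1}d/N .$$

If $2^{j+1}\le K$, splitting the group gives two Gram matrices that are at least

$$\tfrac12\big(1-4\sqrt{2^{j+1}d/N}\big)\Sigma\succeq\gamma_{j+1}2^{-j-1}A^TA. \qquad\square$$

The inverse of a Hadamard matrix has entries of size $1/p$. The next matrix is almost as well conditioned, but its inverse has entries of order $1/\sqrt p$.

**Lemma 3.4.** *For every $p$ there is a $p\times p$ matrix $B$ with $|B_{jk}|\le1$ and $B^TB\succeq(p/3)I$, such that every column of $B^{-1}$ has an entry of modulus at least $1/(180\sqrt p)$.*

*Proof.* Let $U_{jk}=p^{-1/2}\big(\cos\frac{2\pi jk}p+\sin\frac{2\pi jk}p\big)$ be the Hartley matrix, which is symmetric and orthogonal. By [11] there are signs $s_l$ with $|\sum_{l=1}^ps_le^{ilx}|\le5\sqrt p$ for all real $x$. Put $D=\operatorname{diag}(s_l)$. Then

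$$(UDU)_{jk}=\frac1p\sum_{l=1}^ps_l\Big(\cos\frac{2\pi(j-k)l}p+\sin\frac{2\pi(j+k)l}p\Big),$$

which has modulus at most $10/\sqrt p$.

Let $\gamma=1/100$ and $B_0=U+\gamma UDU=U(I+\gamma DU)$. The entries of $B_0$ have modulus at most $1.52/\sqrt p$, and its singular values lie in $[0.99,1.01]$. The Neumann series gives

$$\|B_0^{-1}-(U-\gamma D)\|\le\gamma^2/(1-\gamma).$$

Thus $|(B_0^{-1})_{jj}|\ge0.0098-\sqrt{2/p}$, which exceeds $1/300$ if $\sqrt p\ge250$. If $\sqrt p<250$, each column of $B_0^{-1}$ has norm at least $1/1.01$, so it again has an entry of modulus at least $1/300$. Take $B=0.6\sqrt p\,B_0$. $\square$

For $\mu\le\alpha^2/4$ and $N\ge d$, put $k=\lceil3N/d\rceil$. Then $k\le4N/d$ and $kp\le N$. **Let $A_*$ consist of $k$ stacked copies of $\alpha B$, followed by $N-kp$ zero rows.** This matrix satisfies A3. It satisfies A4 because $k\alpha^2p/3\ge\mu N$.

**Lemma 3.5.** *Assume A5. Let $W\in\mathbb R^{p\times N}$, let $m$ be a positive integer, and let $t>0$.*

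*(a) If $|W_{in}|\le1$ and $\sum_nW_{in}^2\le m$ for all $i,n$, then*

$$P(\|WV\|_\infty>20t)\le11(p+N/m)T_m(t)+2pe^{-m}.$$

*(b) Suppose there are $g$ disjoint sets of $m$ columns, and that on each set some row of $W$ has all its entries of modulus at least one. Then*

$$P(\|WV\|_\infty>t)\ge\tfrac18\min\{1,gT_m(t)\}.$$

*Proof.* Write $\delta=T_m(t)$.

(a) The claim is trivial if $\delta>1/(4e)$. Otherwise $L=\min\{m,\log\frac1{4\delta}\}\ge1$. Put $u_n=v_n1_{\{|v_n|\le t\}}$ and $S_j=u_1+\dots+u_j$. By F1, the probability that $u_n\ne v_n$ for some $n\le N$ is at most $2\lceil N/m\rceil\delta$. By F1 and F2,

$$P(\max_{j\le m}|S_j|>t)\le4\delta\le e^{-L}.$$

Restart the walk $S_j$ each time it moves more than $t$ from its last starting point. Each such displacement is at most $2t$. So $|S_m|>2jt$ requires at least $j$ restarts, and the strong Markov property gives $P(|S_m|>2jt)\le e^{-jL}$. With $\lambda=L/(4t)$,

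$$(E\cosh\lambda u_1)^m\le Ee^{\lambda|S_m|}\le\sum_{j\ge0}e^{(j+1)L/2-jL}\le e^{3L/2}.$$

Since $L\le m$, this yields $E\cosh\lambda u_1-1\le4L/m$.

For $|w|\le1$ we have $\cosh(wx)-1\le w^2(\cosh x-1)$. Hence $E\exp(\lambda\sum_nW_{in}u_n)\le e^{4L}$, and

$$P\Big(\Big|\sum_nW_{in}u_n\Big|>20t\Big)\le2e^{-L}\le8\delta+2e^{-m}.$$

Sum over $i$ and add the truncation probability.

(b) Let $Y_j$ be the contribution of the $j$th set of columns to $WV$. By F2, $P(\|Y_j\|_\infty>t)\ge\delta/2$. The $Y_j$ and the contribution of the remaining columns are independent and symmetric. Apply F3 and then F1. $\square$

### 3.3. Proof of the main theorem

*Part (a).* Let $K$ be the largest power of two not exceeding $\min\{2^{-10}N/d,\ell\}$. For $C\ge2^{10}$ we have $K\ge1$. Compute the least squares estimate in each group of Lemma 3.3, and let $\tilde\theta$ be the coordinatewise median.

Fix a coordinate and put $z=\mu Nr^2/(2K)$. The error in one group is a weighted sum of its noise variables. The squared weights sum to at most $2K/(\mu N)=r^2/z$. By the Chebyshev and Chernoff inequalities, the probability $q$ that this error exceeds $r$ in modulus satisfies

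$$q\le\min\{1,\sigma^2/z\}\le\frac2{1+z/\sigma^2},\qquad q^2\le4e^{-z/R^2}.$$

Multiplying these gives $q\le2e^{-\Psi(z)/3}$.

The groups are independent, and the median fails only if at least half of them fail. Since $K\le\ell$,

$$P(|\tilde\theta_i-\theta_{0,i}|>r)\le2^K\big(2e^{-\Psi(z)/3}\big)^{K/2}\le\exp\big(2\ell-K\Psi(z)/6\big). \tag{7}$$

By the choice of $K$, one of two cases holds.

- If $K>2^{-11}N/d$, we use $z\ge\alpha^2pr^2$ to get $K\Psi(z)\ge2^{-11}\ell N/N_0\ge2^{-11}C\ell$.
- If $K>\ell/2$, we use $\Psi(y)\le2y/\sigma^2$ to get $N_0\ge\sigma^2\ell/(2\mu r^2)$. Then $z\ge C\sigma^2/4$, so $K\Psi(z)\ge\frac\ell2\log(1+C/4)$.

For large $C$, both cases give $K\Psi(z)\ge18\ell$. Then (7) is at most $e^{-\ell}=\varepsilon/(2p)$, and a union bound proves (a).

*Part (b).* Use the matrix $A_*$ and put $\tau=200\alpha\sqrt p\,r$. Draw $\xi$ uniformly from $\{\pm1\}^p$ and set

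$$\theta_0=\tau(\alpha B)^{-1}\xi .$$

By Lemma 3.4, changing any one sign of $\xi$ moves $\theta_0$ by more than $2r$ in $L^\infty$. Apart from pure noise, the data consist of $p$ blocks. Block $j$ holds $k$ independent observations of $\tau\xi_j+v$.

We choose the noise so that the Hellinger affinity $\rho$ between the laws of $v+\tau$ and $v-\tau$ satisfies

$$\rho\ge e^{-2\Psi(\tau^2)}. \tag{8}$$

If $\tau<\sigma$, take $v\sim\mathcal N(0,\sigma^2)$. Then $\rho=e^{-\tau^2/(2\sigma^2)}$, and (8) follows from $y/2\le\log(1+y)$ on $[0,1]$.

If $\tau\ge\sigma$, put $\eta=e^{-\Psi(\tau^2)}\le1/2$. Let $v=\pm\tau$ with probability $\eta/2$ each, and $v=0$ otherwise. The variance is $\eta\tau^2\le\sigma^2$. For finite $R$ and $j\ge1$,

$$Ev^{2j}\le\tau^{2j}e^{-\tau^2/R^2}\le j!\,R^{2j}\le(2j-1)!!\,R^{2j},$$

so A2 holds. Both shifted laws have an atom of mass $\eta/2$ at zero. Hence $\rho=\eta/2\ge\eta^2$, which is (8).

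Let $P_\pm$ be the two possible laws of a block, and let $\beta=\int\min(dP_+,dP_-)$. Le Cam's inequality [16, Lemma 2.3] gives $\beta\ge\frac12\rho^{2k}$. By concavity, $\Psi(\tau^2)\le200^2\Psi(\alpha^2pr^2)$. Therefore, for $c$ small enough,

$$\beta\ge\tfrac12\exp(-16\cdot200^2\,\ell N/N_0)\ge\tfrac12e^{-\ell/20}.$$

Write $P_\pm=\beta P_0+(1-\beta)P'_\pm$ with a common law $P_0$. The data can then be generated by erasing each block with probability $\beta$, independently of $\xi$ and of the other blocks. An erased block is drawn from $P_0$.

Suppose some block is erased, and let $j$ be the first such block. Given the erasure pattern, the data and the other signs, $\xi_j$ is uniform. No estimate is within $r$ of both remaining candidates for $\theta_0$. By F3, the average failure probability is thus at least $\frac14\min\{1,p\beta\}$.

Finally $\frac14>\varepsilon$, and since $2p/\varepsilon\ge20$,

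$$\frac{p\beta}4\ge\frac\varepsilon{16}\Big(\frac{2p}\varepsilon\Big)^{19/20}>\varepsilon. \qquad\square$$

### 3.4. Proof of Theorem 3.2

By A3–A4,

$$|A^+_{in}|\le\frac{\|a_n\|}{\mu N}\le\omega,\qquad \sum_n(A^+_{in})^2\le\frac1{\mu N}\le\omega^2m .$$

Also $p+N/m\le2d$. Lemma 3.5(a), applied to $A^+/\omega$, gives (4).

For the lower bound, note that $A_*^+=(k\alpha)^{-1}[B^{-1},\dots,B^{-1},0]$. Each of the $p$ columns of $B^{-1}$ is repeated $k\ge m$ times. Its copies share an entry of modulus at least $1/(180k\alpha\sqrt p)\ge\omega/720$. Lemma 3.5(b) with $g=p$ gives (5). $\square$

## 4. RANDOM MIXING MATRIX EXTENSION

We now take the rows to be i.i.d. and independent of $V$, with

$$Ea_n=0,\qquad Ea_na_n^T=I,\qquad|a_{ni}|\le\alpha. \tag{9}$$

This is the setting used in the proof of [1, Theorem 4.1]. A singular $A^TA$ counts as a failure. In this section $C,c>0$ depend only on $\alpha$ and may change from line to line.

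By (12) below, A4 holds with $\mu=1/2$ outside an event of probability $2pe^{-cN/p}$. By Theorem 3.1(a) and (6), the median estimator therefore needs only $C(p+\sigma^2/r^2)\ell$ samples under A1.

To describe least squares, let $Q$ be an $N\times p$ matrix of independent uniform signs, independent of $V$. Now put $m=\lceil N/p\rceil$ and

$$\phi(r)=P(\|Q^TV\|_\infty>Nr),\qquad \Gamma(r)=\phi(r)+\min\big\{1,\ p\,T_m\big(N^2r/p^{3/2}\big)\big\}.$$

**Theorem 4.1. (Random mixing matrix)** *Assume A5 and $N\ge Cp\log(2p)$, and let $r>0$. For every row law satisfying (9),*

$$P(\|\hat\theta-\theta_0\|_\infty>r)\le C\,\Gamma(cr)+e^{-cN/p}. \tag{10}$$

*If $\alpha>1$ and $p$ is a power of four, then for some row law satisfying (9),*

$$P(\|\hat\theta-\theta_0\|_\infty>r)\ge c\,\Gamma(Cr)-e^{-cN/p}. \tag{11}$$

The term $\phi$ is the error of correlating the noise with random signs. The other term is that of Theorem 3.2, with the scale $\sqrt p/N$ multiplied by $p/N$.

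Write $Z_n=a_na_n^T-I$, $\Delta=\frac1N\sum_nZ_n$ and $b=\alpha^2p$. Then $\|Z_n\|\le b$ and $EZ_n^2\preceq bI$. The matrix Bernstein inequality [17] gives

$$P(\|\Delta\|>x)\le2p\exp\Big(-\frac{Nx^2}{2b(1+x/3)}\Big). \tag{12}$$

**Lemma 4.2.** *Assume (9) and $N\ge Cp\log(2p)$. Then $\|E\Delta^{2j}\|\le C(p/N)^j$ for $j\le3$. Moreover, on an event $\Omega$ of probability at least $1-e^{-cN/p}$, for all $i,n$ and $j\in\{1,2\}$,*

$$\|\Delta\|\le\tfrac12,\qquad|a_n^T(\Delta^j-E\Delta^j)e_i|\le C,\qquad\|\Delta^2e_i\|\le C\big(p/N+p^{-1/2}\big).$$

*Proof. Moments.* Expand $E\Delta^{2j}$ into terms $N^{-2j}E[Z_{n_1}\cdots Z_{n_{2j}}]$. A term vanishes if some index occurs only once. Otherwise, apply its factors one at a time to a fixed unit vector, and integrate out each row just after its last use. Track the $L^2$ norm of the resulting random vector $f$.

- A first use multiplies the norm by at most $\sqrt b$, because $EZ_n^2\preceq bI$.
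- A last use does the same, because $E_n\langle Z_ny,f\rangle\le\sqrt b\,(E_n\|f\|^2)^{1/2}$ for unit $y$. Here $E_n$ integrates over row $n$.
- Any other use multiplies the norm by at most $b$.

A term with $g$ distinct indices thus has norm at most $N^{-2j}b^{2j-g}$. There are at most $CN^g$ such terms, with $g\le j$. Since $b\le N$, the first claim follows.

*Concentration.* Write $Y\prec y$ if $\|Y\|_{L^{sm}}\le C(s,\alpha)\,y$ for every $s\ge1$. This relation respects sums and products. It also respects maxima of up to $4Np$ variables with uniform constants, since $m\ge\log(4Np)$. By (12), $\|\Delta\|\prec1$.

Let $(a_n')$ be an independent copy of the rows. Let $\Delta_n$ be $\Delta$ with $a_n$ replaced by $a_n'$. Fix $i$ and set

$$M_j=\max_{n,\ 0\le u<j}\ \max\{|a_n^T\Delta_n^ue_i|,\ |a_n'^T\Delta_n^ue_i|\}.$$

The identity $\Delta^j-\Delta_n^j=\sum_{u<j}\Delta^u(\Delta-\Delta_n)\Delta_n^{j-1-u}$ gives, for all $x$,

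$$|x^T(\Delta^j-\Delta_n^j)e_i|\le\frac{M_j}N\sum_{u<j}\big(|a_n^T\Delta^ux|+|a_n'^T\Delta^ux|\big). \tag{13}$$

Suppose that $M_j\prec1$. This holds for $j=1$, since $M_1\le\alpha$. We have $\sum_n(a_n^Ty)^2\le N(1+\|\Delta\|)\|y\|^2$, and similarly for the copy. So the squares of (13), summed over $n$, are at most $Y^2\|x\|^2/N$, where $Y\prec1$ does not depend on $x$.

We now use [18, Theorem 2] together with Jensen's inequality. Let $f$ be a function of independent variables, and let $f_n$ be its value after the $n$th variable is resampled. Then for $q\ge2$,

$$\|(f-Ef)_+\|_{L^q}\le2\sqrt q\,\Big\|\Big(\sum_n(f-f_n)_+^2\Big)^{1/2}\Big\|_{L^q}.$$

Apply this with $q=sm$ to $f=\pm x^T\Delta^je_i$ for fixed $x$, and to $f=\|\Delta^je_i\|$. In the last case, $(f-f_n)_+$ is bounded by (13) with $x$ the unit vector along $\Delta^je_i$. We obtain

$$x^T(\Delta^j-E\Delta^j)e_i\prec\frac{\|x\|}{\sqrt p},\qquad\big(\|\Delta^je_i\|-E\|\Delta^je_i\|\big)_+\prec\frac1{\sqrt p}.$$

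The row $a_n$ is independent of $\Delta_n$ and has norm at most $\alpha\sqrt p$. Hence $a_n^T(\Delta_n^j-E\Delta^j)e_i\prec1$. Using (13) with $x=a_n$, we also get $a_n^T(\Delta^j-E\Delta^j)e_i\prec1$.

For $j=1$ these two bounds show that $M_2\prec1$, because $E\Delta=0$ and $(a_n',\Delta_n)$ has the law of $(a_n,\Delta)$. The argument therefore applies to $j=2$ as well.

Finally, $E\|\Delta^2e_i\|\le\|E\Delta^4\|^{1/2}\le Cp/N$. Take maxima over $i$ and $n$, apply Markov's inequality to the $m$th moments, and use (12) with $x=1/2$. $\square$

*Proof of Theorem 4.1.* Let $\pi=P(|(Q^TV)_1|>Nr\mid V)$. By F3 and the union bound,

$$\tfrac12E\min\{1,p\pi\}\le\phi(r)\le E\min\{1,p\pi\}. \tag{14}$$

On $\Omega$ put $G=(I+\Delta)^{-1}$, so that $A^+=GA^T/N$ and $\|G\|\le2$.

*Upper bound.* Let $F$ be a fixed matrix with entries of modulus at most $1/N$. Condition on the $|v_n|$ and apply F2 to each row. With (14) this gives

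$$P(\|FV\|_\infty>r)\le E\min\{1,2p\pi\}\le4\phi(r). \tag{15}$$

On $\Omega$, write $A^+=F+W$ with $F=(I-\Delta)A^T/N$ and $W=\Delta^2GA^T/N$. Lemma 4.2 gives $|F_{in}|\le C/N$. Also

$$|W_{in}|\le\frac{2\alpha\sqrt p\,\|\Delta^2e_i\|}N,\qquad\sum_nW_{in}^2\le\frac{2\|\Delta^2e_i\|^2}N .$$

If $N\ge p^{3/2}$, all entries of $A^+$ are at most $C/N$ in modulus, and (15) gives (10) after rescaling. Otherwise $N^2W/(Cp^{3/2})$ satisfies the hypothesis of Lemma 3.5(a). Conditionally on $A$, apply that lemma to $W$ and (15) to $F$. This gives (10).

*Lower bound, first term.* Let $U_4$ be the $4\times4$ Sylvester–Hadamard matrix divided by two, and let $D_4=\operatorname{diag}(1,1,1,-1)$. Then $U_4D_4U_4=I-2uu^T$, where $u$ is the last column of $U_4$. All its entries are $\pm\frac12$. In this proof $U$ and $D$ are the tensor powers of $U_4$ and $D_4$ of size $p$, and $H=UDU$. Both $U$ and $H$ are symmetric and orthogonal, with entries $\pm p^{-1/2}$.

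The first row law is $a=\pm\sqrt p\,Ue_j$, with a uniform sign and a uniform index $j$. Its entries are centered, uncorrelated signs. The columns of $A$ are therefore pairwise independent uniform sign vectors. By F3 and (14),

$$P(\|A^TV\|_\infty>Nr)\ge\phi(r)/2 .$$

On $\Omega$, each $a_n$ is an eigenvector of $I+\Delta$ with eigenvalue $\lambda_n\le3/2$. So the columns of $A^+$ are $a_n/(N\lambda_n)$. By F2,

$$P(\|\hat\theta-\theta_0\|_\infty>2r/3)\ge\phi(r)/4-P(\Omega^c). \tag{16}$$

*Lower bound, second term.* We claim that for some row law, with probability at least $1/2$,

$$\text{at least }N/8\text{ columns of }A^+\text{ have an entry of modulus at least }cp^{3/2}/N^2. \tag{17}$$

Let $C_1$ be a large constant. If $p^{3/2}/N\le C_1$, the first row law satisfies (17) on $\Omega$.

Otherwise, draw a uniform index $j$ and a uniform sign. With probability $1/2$ take $a=\pm\sqrt p\,He_j$, and with probability $1/2$ take $a=\pm\zeta\sqrt p\,Ue_j$. Here $\zeta=1$ if $D_{jj}=-1$. If $D_{jj}=1$, then $\zeta=\alpha$ with probability $\alpha^{-2}$ and $\zeta=0$ otherwise. This law satisfies (9), and

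$$E\Delta^2=\frac{E[\|a\|^2aa^T]-I}N=\frac pN\Big(\frac{\alpha^2+3}4I+\frac{\alpha^2-1}4H\Big)-\frac IN .$$

A row of the first kind has $Ha_n=\pm\sqrt p\,e_j$. Since $G=I-\Delta+\Delta^2-\Delta^3G$, Lemma 4.2 shows that on $\Omega$ such a row satisfies

$$\|Ga_n\|_\infty\ge\frac{\alpha^2-1}4\,\frac{p^{3/2}}N-C-\|\Delta^3Ga_n\|. \tag{18}$$

On $\Omega$ we also have

$$\frac1N\sum_n\|\Delta^3Ga_n\|^2=\operatorname{tr}(\Delta^6G)\le2\operatorname{tr}\Delta^6 ,$$

and Lemma 4.2 gives $E\operatorname{tr}\Delta^6\le Cp(p/N)^3$. By Markov's inequality and a binomial tail bound, the following hold together with probability at least $1/2$:

- the event $\Omega$ occurs;
- at least $N/4$ rows are of the first kind;
- all but $N/8$ rows have $\|\Delta^3Ga_n\|\le C\sqrt{p/N}\cdot p^{3/2}/N$.

For $N/p$ and $C_1$ large enough, (18) then gives (17).

Now fix a matrix satisfying (17). Label each of those columns by the position of one of its large entries. Cut each label class into sets of size $s=\lceil m/32\rceil$. This discards at most $p(s-1)\le N/16$ columns, and leaves at least $N/(16s)\ge p/32$ sets.

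A sum of $m$ noise variables splits into 32 sums of at most $s$ terms. By F1, $T_s(t/32)\ge T_m(t)/64$. Lemma 3.5(b), applied with sets of size $s$, now yields

$$P\big(\|\hat\theta-\theta_0\|_\infty>c\,p^{3/2}t/N^2\big)\ge c\min\{1,pT_m(t)\}.$$

Combining this with (16) and taking the worse of the two row laws proves (11). $\square$

## 5. A GAUSSIAN MIXTURE EXAMPLE

We compare the bounds analytically for noise with one impulse per record on average:

$$v_n\sim(1-1/N)\,\mathcal N(0,1)+(1/N)\,\mathcal N(0,N).$$

Here we may take $\sigma^2=2$ and $R=\sqrt N$. Let $\alpha=\sqrt3$, as in the simulations of [1], and let $\mu=1/2$. Fix a small enough $\varepsilon$, let $p\ge4$ be a power of four, and let $N\ge Cp\log p$.

For $m\le N$, a sum of $m$ samples contains an impulse with probability at least $m/(2N)$. Hence $T_m(\sqrt N/2)\ge m/(4N)$. Chebyshev's inequality gives $T_m(t)\le2m/t^2$. So in Theorems 3.2 and 4.1, the critical argument of $T_m$ is of order $\sqrt N$.

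Hoeffding's inequality, applied conditionally on $V$, makes $\phi(r)$ small for $r\ge C\sqrt{\log p/N}$. Conversely, the noise is a standard Gaussian plus an independent symmetric variable. By F1, this forces a least squares error of that order. The resulting box radii are as follows.

| Method | Order of the radius |
|---|---|
| Guarantee from the sub-Gaussian Chernoff bound | $\sqrt{\log p}$ |
| Least squares, worst fixed matrix | $\sqrt{p/N}$ |
| Least squares, worst random matrix | $\sqrt{\log p/N}+(p/N)^{3/2}$ |
| Median estimator, any matrix of either class | at most $\sqrt{\log p/N}$ |

## 6. CONCLUSION

For $\mu\le\alpha^2/4$ and $N\ge\alpha^2p/\mu$, we found the minimax sample size for box confidence in the model of [1], up to absolute constants. A median of least squares estimates attains it without knowing $\sigma$ or $R$. Least squares itself can lose a factor of order $\sqrt{p/\log p}$ in radius. Random rows reduce the term responsible for this loss by a factor $p/N$.

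We have not optimized the constants, and we make no claim about the cost of computing the partition in Lemma 3.3. The fixed matrix lower bounds do not cover $\mu>\alpha^2/4$ or $N<d$. The least squares theorems assume i.i.d. symmetric noise, and the random matrix lower bound assumes that $\alpha>1$ and that $p$ is a power of four.
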